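\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\mybox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}#1\end{minipage}}\end{center}}

\title{Cubic variation and a sharp inertial threshold for the hybrid projection forward-backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
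In this paper, we study when the strong convergence of the inertial hybrid projection algorithm of Tan, Zhou and Qin can be made quantitative, uniformly over all Hilbert spaces and all solvable monotone inclusions with an $L$-Lipschitz forward operator. Suppose that the stepsize parameters satisfy $\gamma_0L<\mu$, and let $\alpha^*$ be the root in $(0,1)$ of $8\alpha=(\mu^2-\gamma_0^2L^2)(1+\alpha)^2$. If all inertial parameters $\alpha_n$ lie in $[0,\alpha^*]$, then the iterates have uniformly bounded $3$-variation. The exponent $3$ cannot be lowered, even in $\mathbb R^3$. If $\{\alpha_n\}$ is nondecreasing with limit greater than $\alpha^*$ and $\liminf n(1-\alpha_n)>2$, then there is not even a uniform rate of metastability. For $\gamma_0L\ge\mu$, this negative result holds with $\alpha^*=0$.
\end{abstract}

\noindent\textbf{MSC.} 47H05, 47J25, 65K15, 03F10.

\section{Introduction}

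In this paper, we consider the monotone inclusion problem
\begin{equation}\label{P}
\text{find } x\in H \text{ such that } 0\in Fx+Gx, \tag{P}
\end{equation}
where $H$ is a real Hilbert space, $F:H\to H$ is monotone and $L$-Lipschitz continuous, and $G:H\to2^H$ is maximal monotone. The solution set $\Omega$ is assumed to be nonempty, and $R$ denotes its distance from the initial point $x_0$.

Tseng's method~\cite{Tseng} converges weakly to a solution of \eqref{P}. Strong convergence can be forced by projecting $x_0$ onto outer approximations of $\Omega$. This idea is due to Haugazeau~\cite{Hau} and was developed in \cite{SS,BC01,NT,TTK}. In 2020, Tan, Zhou and Qin~\cite{TZQ} combined it with inertia and with the adaptive stepsizes used in \cite{GT}.

\mybox{\textbf{Tan, Zhou and Qin (2020): Inertial Hybrid Projection Algorithm (IHPA).}\\
Take $x_{-1}=x_0$, $\gamma_0>0$, $\mu\in(0,1)$ and $\alpha_n\in[0,1)$, and iterate
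\[
\left\{\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n&=(I+\gamma_nG)^{-1}(I-\gamma_nF)w_n,\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\min\{\gamma_n,\ \mu\|w_n-y_n\|/\|Fw_n-Fy_n\|\},\\
C_n&=\{u:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu^2\gamma_n^2/\gamma_{n+1}^2)\|w_n-y_n\|^2\},\\
Q_n&=\{u:\ip{x_n-u}{x_n-x_0}\le0\},\qquad x_{n+1}=\mathcal P_{C_n\cap Q_n}x_0,
\end{aligned}\right.
\]
with $\gamma_{n+1}=\gamma_n$ when $Fw_n=Fy_n$.}

They proved that $x_n\to\mathcal P_\Omega x_0$ in norm. They obtained the same conclusion for the inertial shrinking projection algorithm (ISPA), in which $x_{n+1}$ is the projection of $x_0$ onto $C_0\cap\dots\cap C_n$. Neither theorem distinguishes one inertial sequence from another, and later work on related methods allows bounded inertial sequences of any size~\cite{ZTL,ANM}. Iteration-complexity bounds for such methods are given in \cite{ANGM,ANM}. They concern residuals and do not quantify the Cauchy property of $\{x_n\}$. For Haugazeau's algorithm, Pang~\cite{Pang} obtained a rate for the iterates under a linear metric inequality, and showed that convergence can be arbitrarily slow without one.

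No rate of convergence is valid for all instances of \eqref{P}, as one sees from $F=0$ and $Gx=\delta(x-q)$ with $\delta\downarrow0$. There are two standard substitutes for a rate; see \cite{AR}. The stronger one is a \emph{$p$-variation bound}
\begin{equation}\label{var}
\sum_i\|x_{n_{i+1}}-x_{n_i}\|^p\le CR^p\qquad\text{for all } n_0<n_1<\cdots,
\end{equation}
which allows at most $C\eps^{-p}$ successive jumps of size $\eps R$. Ergodic averages in Hilbert spaces satisfy a bound of this type with $p=2$~\cite{JOR}. The weaker substitute is a \emph{rate of metastability} in the sense of Tao~\cite{Tao}, recalled in Definition~\ref{def:meta}. Such rates are known for Halpern's iteration~\cite{Koh} and its generalizations~\cite{DL}.

ISPA satisfies \eqref{var} with $p=2$ and $C=1$ for all parameters. Indeed, the usual argument for nested sets~\cite{TTK} gives $\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2$ for $m\ge n$. For IHPA, this argument only covers consecutive indices. We know of no earlier variation bound or metastability result for IHPA.

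We show that the answer depends sharply on the inertia. Put
\begin{equation}\label{thr}
\sigma=\frac{\max\{\mu^2-\gamma_0^2L^2,0\}}2,\qquad
\alpha^*=\frac{1-\sqrt{1-\sigma}}{1+\sqrt{1-\sigma}}.
\end{equation}
Thus $4\alpha^*=\sigma(1+\alpha^*)^2$ and $0\le\alpha^*<3-2\sqrt2\approx0.172$. Our results are as follows.
\begin{enumerate}[(1)]
\item If $\gamma_0L<\mu$ and $0\le\alpha_n\le\alpha^*$, then \eqref{var} holds with $p=3$ and a constant of order $\sigma^{-2}$ (Theorem~\ref{thm:up}). No smaller exponent is possible, with or without inertia (Example~\ref{ex}).
\item Let $\{\alpha_n\}$ be nondecreasing with $\liminf n(1-\alpha_n)>2$. If $\lim\alpha_n>\alpha^*$ or $\gamma_0L>1$, then IHPA has no rate of metastability that is uniform over the instances of \eqref{P} in an infinite dimensional space (Theorem~\ref{thm:low}).
\end{enumerate}
In particular, (2) applies to the choice $\alpha_n=(n-1)/(n+3)$ used for IHPA in the experiments of \cite{TZQ}, whatever $\mu$, $\gamma_0$ and $L$ are.

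The number $\alpha^*$ is the point of critical damping of the recursion $h_{n+1}=\sigma((1+\alpha)h_n-\alpha h_{n-1})$. Up to this value, we prove in every dimension that $w_n$ does not overshoot suitable points of Browder's regularization curve~\cite{Bro}. Above it, $w_n$ can land deep inside a set of approximate zeros. A single cut then removes the approximate zero nearest to $x_0$, and the algorithm can follow a sequence that converges only weakly for as long as we wish. Two ingredients are borrowed. Testing the cuts against zeros of a perturbed operator goes back to Solodov and Svaiter~\cite{SS}. Slowly turning spirals that converge only weakly go back to Genel and Lindenstrauss~\cite{GL} and Hundal~\cite{Hun}; see also the recent explicit examples in \cite{BT}.

Section~\ref{sec2} collects notation and known facts. Section~\ref{sec3} treats the two sides of the threshold. Section~\ref{sec4} shows that the exponent $3$ is optimal, and Section~\ref{sec5} records the cases left open.

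\section{Preliminaries}\label{sec2}

The parameters $\mu$, $\gamma_0$, $L\ge0$ and $\{\alpha_n\}$ are fixed. Since $\alpha_0$ plays no role, we take $\alpha_0=0$. A \emph{problem} is a quadruple $(H,F,G,x_0)$ as in \eqref{P}, with $\Omega\ne\emptyset$ and $R>0$.

\begin{definition}\label{def:meta}
IHPA is \emph{uniformly metastable} if, for every $\eps>0$ and $g:\mathbb N\to\mathbb N$, there is an integer $\Phi$ such that, for every problem, some $n\le\Phi$ satisfies
\[
\|x_i-x_j\|\le\eps R\qquad\text{for all } i,j\in[n,n+g(n)].
\]
\end{definition}

If \eqref{var} holds for all problems with the same $C$ and $p$, then IHPA is uniformly metastable. One obtains $\Phi$ by applying $n\mapsto n+g(n)$ to $0$ a total of $\lceil C\eps^{-p}\rceil$ times.

After a translation, and after replacing $(F,G)$ by $(\gamma_0F,\gamma_0G)$, we may assume in all proofs that
\[
x_0=0,\qquad\gamma_0=1,\qquad F\text{ is $\ell$-Lipschitz continuous},
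\]
where $\ell$ is the original value of $\gamma_0L$. We write
\[
r_n=\|x_n\|,\qquad\Delta_n=x_{n+1}-x_n,\qquad s_n=\|\Delta_n\|,\qquad U_n(u)=\ip{x_n}{u-x_n}.
\]
Then
\begin{equation}\label{Q}
u\in Q_n\iff U_n(u)\ge0\iff\|u-x_n\|^2\le\|u\|^2-r_n^2.
\end{equation}

\begin{lemma}[{\cite[proof of Theorem 3.1]{TZQ}}]\label{lem:known}
IHPA is well defined, and $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$. Consequently, $r_n\le R$ and $s_n^2\le r_{n+1}^2-r_n^2$.
\end{lemma}

Since $r_n\ge r_{n-1}$, we also have $w_n\in Q_n$.

\begin{lemma}[{\cite[Chapters 20, 23 and 25]{BC}}]\label{lem:mono}
Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator. The sum of a maximal monotone operator and a Lipschitz continuous monotone map on $H$ is maximal monotone. If $A$ is maximal monotone and $\Omega=A^{-1}(0)\neq\emptyset$, then $p_\lambda=(I+\lambda^{-1}A)^{-1}0$ is continuous in $\lambda>0$, satisfies $\|p_\lambda\|\le\|\mathcal P_\Omega0\|$, and tends to $\mathcal P_\Omega0$ as $\lambda\downarrow0$.
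\end{lemma}

\begin{lemma}\label{lem:cut}
Put $d_n=w_n-y_n$, $f_n=\gamma_n(Fw_n-Fy_n)$ and $g_n=d_n-f_n$. The equation defining $y_n$ is equivalent to $g_n\in\gamma_n(F+G)y_n$. Moreover, $C_n=\{u:\varphi_n(u)\ge0\}$, where
\[
\varphi_n(u)=\tfrac12\max\{\mu^2\|d_n\|^2-\|f_n\|^2,0\}-\ip{u-y_n}{g_n}.
\]
\end{lemma}

\begin{proof}
The first assertion restates the definition of the resolvent. For the second, substitute $z_n=y_n+f_n$ and $w_n=y_n+d_n$ in $C_n$, and use $\mu\gamma_n\|d_n\|/\gamma_{n+1}=\max\{\mu\|d_n\|,\|f_n\|\}$.
\end{proof}

The constraints of the projection step are affine. Hence a point $x\in C_n\cap Q_n$ equals $x_{n+1}$ if and only if
\begin{equation}\label{kkt}
x=ax_n-bg_n,\qquad aU_n(x)=b\varphi_n(x)=0\qquad\text{for some } a,b\ge0.
\end{equation}

\section{Main Results}\label{sec3}

In this section, we use the following two conditions on the parameters, one in each subsection.
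\begin{description}
\item[(B1)] $\gamma_0L<\mu$, and $0\le\alpha_n\le\alpha^*$ for all $n$.
\item[(B2)] $\{\alpha_n\}\subset[0,1)$ is nondecreasing, and $\liminf_{n\to\infty}n(1-\alpha_n)>2$.
\end{description}

\subsection{The Algorithm up to the Threshold}

Assume (B1). Then $\sigma>0$, $\gamma_n\equiv1$, $\|f_n\|\le\ell\|d_n\|$ and $\ip{f_n}{d_n}\ge0$. Using also the identity $2\varphi_n(w_n)=-\|g_n\|^2-(1-\mu^2)\|d_n\|^2$, we get
\begin{equation}\label{phiw}
\|g_n\|\le\sqrt2\|d_n\|,\qquad-(1-\sigma)\|d_n\|^2\le\varphi_n(w_n)\le-\tfrac12\|g_n\|^2.
\end{equation}
Fix $\lambda>0$, and let $p=p_\lambda$ be the point of Lemma~\ref{lem:mono} for $A=F+G$. Then $-\lambda p\in Ap$, and $p\ne0$ because $R>0$. Put
\[
P=\|p\|,\qquad\tau=\lambda P,\qquad\delta_n=P-r_n,\qquad K=6/\sigma.
\]
The monotonicity of $A$ gives $\ip{y_n-p}{g_n}\ge\lambda\ip{p}{p-y_n}$, and therefore
\begin{equation}\label{phip}
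\varphi_n(p)\ge\sigma\|d_n\|^2-\tau\|d_n\|+\lambda\ip{p}{p-w_n}.
\end{equation}
The threshold enters through the next lemma, which excludes overshooting.

\begin{lemma}\label{lem:damp}
Assume (B1). If $\delta_n\ge K\tau$, then $p\in Q_n$ and $\ip p{p-w_n}\ge P\delta_n/4$.
\end{lemma}

\begin{proof}
Let $\rho=1-\sqrt{1-\sigma}$. Then $0<\rho<1/3$, $\sigma=\rho(2-\rho)$ and $\sigma\alpha^*=\rho^2$. Define
\[
\xi_n=p-x_n,\qquad\zeta_n=\xi_n-\rho\xi_{n-1},\qquad
\Psi_n(\zeta)=2\ip p\zeta-\|\zeta\|^2-\rho\|\xi_n\|^2.
\]
If $p\in Q_n$, then $\ip p{\xi_n}\ge\|\xi_n\|^2$, so
\begin{equation}\label{rest}
\Psi_n((1-\rho)\xi_n)\ge(1-\rho-\rho^2)\|\xi_n\|^2\ge0.
\end{equation}
Consider the assertion
\begin{equation}\label{inv}
p\in Q_n\quad\text{and}\quad\Psi_n(\zeta_n)\ge-K\tau P.
\end{equation}
It holds for $n=0$ by \eqref{rest}. Suppose that it holds for $n$ and that $\delta_n\ge K\tau$. We prove the required inequality for $n$, and then \eqref{inv} for $n+1$. This suffices because $\{\delta_n\}$ is nonincreasing.

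Since $p-w_n=\xi_n+\alpha_n(\xi_n-\xi_{n-1})$, we have
\begin{equation}\label{split}
\sigma(p-w_n)=\rho(\xi_n+\tilde\zeta),\qquad\text{where}\quad
\tilde\zeta=\frac{\alpha_n}{\alpha^*}\zeta_n+\Big(1-\frac{\alpha_n}{\alpha^*}\Big)(1-\rho)\xi_n.
\end{equation}
The function $\Psi_n$ is concave, so \eqref{rest} and \eqref{inv} give $\Psi_n(\tilde\zeta)\ge-K\tau P$. In particular, $\ip p{\tilde\zeta}\ge-K\tau P/2\ge-P\delta_n/2$. As $\ip p{\xi_n}\ge P\delta_n$ and $\rho/\sigma\ge1/2$, it follows that $\ip p{p-w_n}\ge P\delta_n/4$.

Put $\sigma_n=\sigma-\tau/\delta_n\in[\sigma/2,\sigma]$. By \eqref{phip} and $\|d_n\|\le\|d_n\|^2/\delta_n+\delta_n/4$, we have $\varphi_n(p)\ge\sigma_n\|d_n\|^2$. By \eqref{phiw}, the point $u=\sigma_nw_n+(1-\sigma_n)p$ satisfies
\[
\varphi_n(u)\ge\sigma_n(\sigma-\sigma_n)\|d_n\|^2\ge0.
\]
Thus both $p$ and $u$ lie in $C_n\cap Q_n\subset Q_{n+1}$. Hence $r_{n+1}\le P$ and
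\[
\sigma_n\ip{x_{n+1}}{p-w_n}\le\ip{x_{n+1}}{\xi_{n+1}}\le r_{n+1}\delta_{n+1}\le P\delta_n.
\]
Together with \eqref{split}, this yields
\[
\ip{p-\xi_{n+1}}{\zeta_{n+1}-\rho\tilde\zeta}
=\ip{x_{n+1}}{\xi_{n+1}-\sigma(p-w_n)}
\ge-\frac{\tau}{\delta_n}\cdot\frac{P\delta_n}{\sigma_n}\ge-\frac{K\tau P}3.
\]
Now use
\[
2\ip{\xi_{n+1}}{\zeta_{n+1}}=\|\xi_{n+1}\|^2+\|\zeta_{n+1}\|^2-\rho^2\|\xi_n\|^2,\qquad
2\ip{\xi_{n+1}}{\tilde\zeta}\le\|\xi_{n+1}\|^2+\|\tilde\zeta\|^2.
\]
We obtain
\[
\Psi_{n+1}(\zeta_{n+1})\ge\rho\Psi_n(\tilde\zeta)+(1-2\rho)\|\xi_{n+1}\|^2-\tfrac23K\tau P\ge-K\tau P.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:length}
Assume (B1). If $m<n$ and $K\tau\le\delta_n\le\delta_m\le2K\tau$, then $\sum_{k=m}^{n-1}s_k\le C'\sigma^{-2}P$, where $C'$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $m\le k\le n$. By Lemma~\ref{lem:damp}, $0\le U_k(p)\le r_k\delta_k\le2K\tau r_k$. By the same lemma, \eqref{phip} and \eqref{phiw},
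\begin{equation}\label{margin}
\varphi_k(p)\ge\sigma\|d_k\|^2-\tau\|d_k\|+\frac{3\tau^2}{2\sigma}
\ge\frac\sigma2\|d_k\|^2+\frac{\tau^2}\sigma\ge\max\Big\{\tau\|g_k\|,\frac{\tau^2}\sigma\Big\}.
\end{equation}
Let $a,b$ be multipliers for $x_{k+1}$ in \eqref{kkt}. Then
\begin{equation}\label{agg}
U_{k+1}(u)=aU_k(u)+b\varphi_k(u)\qquad\text{for all } u\in H.
\end{equation}
Also $s_k^2\le\ip{x_{k+1}}{\Delta_k}=-b\ip{g_k}{\Delta_k}$, so $s_k\le b\|g_k\|$.

If $a\ge1$, then \eqref{margin} and \eqref{agg} give $U_{k+1}(p)-U_k(p)\ge\tau s_k$.

Suppose that $a<1$. From $r_k\le r_{k+1}\le ar_k+b\|g_k\|$, we get $(1-a)U_k(p)\le2K\tau b\|g_k\|$. Hence
\[
U_{k+1}(p)-U_k(p)-\tau s_k\ge b\Big(\frac{\tau^2}\sigma-(2K+1)\tau\|g_k\|\Big)\ge-\frac\sigma4(2K+1)^2\,b\|g_k\|^2.
\]
To bound the last factor, take $u=w_k\in Q_k$ in \eqref{agg} and use \eqref{phiw}:
\begin{align*}
\tfrac12b\|g_k\|^2&\le U_k(w_k)-U_{k+1}(w_k)=r_{k+1}^2-r_k^2-\ip{\Delta_k}{w_k}\\
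&\le r_{k+1}^2-r_k^2+s_ks_{k-1}\le\tfrac32(r_{k+1}^2-r_{k-1}^2).
\end{align*}

Since $2K+1\le13/\sigma$, in both cases
\[
\tau s_k\le U_{k+1}(p)-U_k(p)+130\,\sigma^{-1}(r_{k+1}^2-r_{k-1}^2).
\]
Sum over $m<k<n$, and use $U_n(p)\le2K\tau P$, $r_n^2-r_m^2\le2K\tau P$ and $s_m\le P$.
\end{proof}

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ such that, under (B1), for every problem and all $n_0<n_1<\cdots$, the iterates of IHPA satisfy
\[
\sum_i\|x_{n_{i+1}}-x_{n_i}\|^3\le C\sigma^{-2}R^3.
\]
\end{theorem}

\begin{proof}
If $r_n=R$, then $x_m=\mathcal P_\Omega0$ for all $m\ge n$ by \eqref{Q}. Such indices contribute at most one nonzero term, which is at most $R^3$. We may therefore assume that all $n_i$ are at most some $N$ with $r_N<R$.

\smallskip\noindent\emph{Step 1. We divide $\{0,\dots,N\}$ into blocks.}
The function $h(\lambda)=(1-K\lambda)\|p_\lambda\|$ is continuous on $(0,1/K]$, tends to $R$ at $0$, and vanishes at $1/K$. Put $t_0=r_N$. As long as $t_j\ge0$, choose $\lambda_j\in(0,1/K]$ with $h(\lambda_j)=t_j$, and set
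\[
\tau_j=\lambda_j\|p_{\lambda_j}\|,\qquad t_{j+1}=t_j-K\tau_j.
\]
Since $h(\lambda_j)\le r_N<R$, the $\lambda_j$ stay in a compact subset of $(0,1/K]$. Thus the $\tau_j$ are bounded away from zero, and the process stops. Each $K\tau_j$ is at most $R$, so $\sum_jK\tau_j\le2R$.

The blocks $I_j=\{n\le N:t_{j+1}<r_n\le t_j\}$ are intervals that partition $\{0,\dots,N\}$. For $n\in I_j$, we have $K\tau_j\le\|p_{\lambda_j}\|-r_n\le2K\tau_j$. If $m\le n$ and $n\in I_j$, then $p_{\lambda_j}\in Q_m\cap Q_n$ by Lemma~\ref{lem:damp}. Hence \eqref{Q} gives
\begin{equation}\label{diam}
\|x_n-x_m\|^2\le4(\|p_{\lambda_j}\|^2-r_m^2)\le8R(2K\tau_j+r_n-r_m).
\end{equation}

\noindent\emph{Step 2. We sum the increments.}
An increment with both ends in $I_j$ has squared norm at most $24RK\tau_j$. By Lemma~\ref{lem:length}, the norms of these increments add up to at most $C'\sigma^{-2}R$. Summing over $j$, their cubes contribute at most $48C'\sigma^{-2}R^3$.

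At most one of the other increments ends in each block. By \eqref{diam}, their squared norms add up to at most $8R(4R+R)$. Each has norm at most $2R$, so their cubes contribute at most $80R^3$.
\end{proof}

\subsection{The Algorithm above the Threshold}

We construct the iterates first and the operators afterwards. Let $\theta\in(1/2,1]$, and let $E$ be a real Hilbert space. A \emph{$\theta$-run} in $E$ starts at an index $n_0$ with $x_{n_0-1}=x_{n_0}$. It is generated by finitely or infinitely many vectors $v_n$ through
\begin{equation}\label{run}
\begin{gathered}
w_n=x_n+\alpha_n\Delta_{n-1},\qquad y_n=w_n+v_n,\\
C_n=\{u:\ip{u-w_n}{v_n}\ge\theta\|v_n\|^2\},\qquad x_{n+1}=\mathcal P_{C_n\cap Q_n}0,
\end{gathered}
\end{equation}
with $Q_n$ as in \eqref{Q}. Each step can be checked by \eqref{kkt}, with $g_n=-v_n$. Write
\[
[m,n]=\ip{v_m}{y_n-y_m}.
\]
The run is \emph{monotone} if $[m,n]+[n,m]\ge0$ for all $m,n$. It is \emph{monotone with target $q$} if this remains true after adjoining an index $\infty$ with $y_\infty=q$ and $v_\infty=0$. These notions are preserved when all vectors are multiplied by a positive number.

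\begin{lemma}\label{lem:real}
Let $0\le l\le\min\{\ell,\mu\}$ and $\theta=1-(\mu^2-l^2)/2$. Let $x_0=0,x_1,\dots,x_N\neq0$ be a $\theta$-run in $E$ that is monotone with target $q$. Then there is a problem on $E\times E$, with $R\le\|q\|$, on which IHPA generates $(x_n,0)$ for $n\le N$. If $l=0$, one can take $H=E$ and $F=0$.
\end{lemma}

\begin{proof}
Let $A_0$ be a maximal monotone operator on $E$ whose graph contains $(q,0)$ and the pairs $(y_n,-(1+l^2)v_n)$. Define
\[
A(u,u')=A_0u\times\{0\},\qquad F(u,u')=l(-u',u),\qquad G=A-F.
\]
Both $F$ and $-F$ are monotone and $l$-Lipschitz continuous. Hence $G$ is maximal monotone, and $(q,0)\in\Omega$.

Suppose that IHPA has reached the extrapolated point $(w_n,0)$ with stepsize $1$. For the candidate $(y_n,lv_n)$, the vectors of Lemma~\ref{lem:cut} are
\[
d_n=-(v_n,lv_n),\qquad f_n=(l^2v_n,-lv_n),\qquad g_n=(-(1+l^2)v_n,0)\in A(y_n,lv_n).
\]
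So the candidate is the forward-backward point. As $\|f_n\|=l\|d_n\|\le\mu\|d_n\|$, the stepsize stays equal to $1$. Finally,
\[
\varphi_n(u,u')=(1+l^2)\big(\ip{u-w_n}{v_n}-\theta\|v_n\|^2\big),
\]
so the next iterate is $(x_{n+1},0)$. If $l=0$, the second factor can be dropped.
\end{proof}

The next lemma produces an overshoot on the real line.

\begin{lemma}\label{lem:over}
Assume (B2) and $\lim\alpha_n>\alpha^*$. For every $\bar n$, there are $k\ge\bar n$, $b\in(0,1)$ and a monotone $(1-\sigma)$-run $x_0=0,x_1,\dots,x_k$ in $\mathbb R$ such that
\[
v_n>0\ \text{ and }\ 0<y_n\le b\quad(n<k),\qquad0<x_k\le b,\qquad w_k=1,\qquad\alpha_k>0.
\]
\end{lemma}

\begin{proof}
Enlarge $\bar n\ge1$ so that $\alpha_n\ge\alpha>\alpha^*$ for $n\ge\bar n$. As long as the $v_n$ are positive, $x_{n+1}=w_n+(1-\sigma)v_n\le y_n$, and $\{x_n\}$ is strictly increasing. Take $v_n=1$ for $n<\bar n$, and let $b_0=\max_{n<\bar n}y_n$. From $\bar n$ on, take $v_n=\min\{1,b_0-w_n\}$ as long as $w_n<b_0$.

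Suppose that this continues forever. Then $h_n=b_0-x_n>0$ for $n\ge\bar n$, so $v_n=1$ only finitely often. For large $n$,
\[
h_{n+1}=\sigma(b_0-w_n)\le\sigma\big((1+\alpha)h_n-\alpha h_{n-1}\big).
\]
This is impossible if $\sigma=0$. If $\sigma>0$, the positive ratios $\kappa_n=h_n/h_{n-1}$ satisfy
\[
\kappa_{n+1}\le\sigma(1+\alpha)-\sigma\alpha/\kappa_n\le\kappa_n-\big(2\sqrt{\sigma\alpha}-\sigma(1+\alpha)\big).
\]
The last bracket is positive because $\alpha^*<\alpha<1$, which is again a contradiction.

Let $j\ge\bar n$ be the first index with $w_j\ge b_0$. Choose $v_j>0$ smaller than all previous $v_n$ and than $\alpha^2\Delta_{j-1}$, and put $k=j+1$. Then $y_j>b_0$. Since $\Delta_j\ge\alpha\Delta_{j-1}$,
\[
w_k\ge w_j+\alpha^2\Delta_{j-1}>y_j.
\]
The run is monotone, because $y_m<y_n$ implies $v_m\ge v_n$. Dividing it by $w_k$ gives the result with $b=y_j/w_k$.
\end{proof}

We now describe the curve that the iterates will follow. Let $E=\mathbb R\e\oplus L^2(\mathbb R)$, where $\e$ is a unit vector, and call $\ip x\e$ the \emph{height} of $x$. The Gaussians $\psi_t(s)=(2/\pi)^{1/4}e^{-(s-t)^2}$ satisfy $\ip{\psi_t}{\psi_{t'}}=e^{-(t-t')^2/2}$. For $\vartheta_0\in(0,\pi/2)$ and $t\ge0$, put
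\[
\vartheta(t)=\tfrac12\vartheta_0(1+e^{-t}),\qquad\Gamma_0(t)=\cos\vartheta(t)\,\e+\sin\vartheta(t)\,\psi_t.
\]
This curve lies on the unit sphere. Its speed lies between two positive constants, and its second derivative is bounded. For $t'\ge t$, differentiation and the bounds $\ip{\psi_t}{\psi_{t'}}\le1$ and $|\vartheta'(t')|\le|\vartheta'(t)|$ give
\[
\ip{\Gamma_0'(t)}{\Gamma_0(t')}\ge B_0,\qquad\ip{\Gamma_0'(t')}{\Gamma_0(t)}\ge-B_0,
\]
where
\[
B_0=|\vartheta'(t)|\sin\big(\vartheta(t)-\vartheta(t')\big)+\sin\vartheta(t)\sin\vartheta(t')\,(t'-t)e^{-(t'-t)^2/2}.
\]
The number $B_0$ is at least a positive constant times $e^{-2t}(1-e^{t-t'})$. Moreover, $\ip{\Gamma_0'}\e=|\vartheta'|\sin\vartheta$ and $\|\Gamma_0(t)-\Gamma_0(t')\|\ge\sin(\vartheta_0/2)\|\psi_t-\psi_{t'}\|$.

Let $\Gamma$ be the arclength parametrization of $\Gamma_0$. By the above, there is $M=M(\vartheta_0)\ge1$ such that, for $t'\ge t\ge0$,
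\begin{gather}
\|\Gamma''\|\le M,\qquad\ip{\Gamma'(t)}\e\ge\frac{e^{-Mt}}M,\qquad
\|\Gamma(t')-\Gamma(t)\|\ge\frac1M\ \text{ if } t'\ge t+1,\label{c1}\\
\ip{\Gamma'(t)}{\Gamma(t')}\ge\frac{e^{-Mt}}M\min\{1,t'-t\},\qquad
\ip{\Gamma'(t')}{\Gamma(t)}\ge-M\ip{\Gamma'(t)}{\Gamma(t')}.\label{c2}
\end{gather}
Every point of $\Gamma$ has height at least $\cos\vartheta_0$ and $\psi_0$-coordinate at most $\sin\vartheta_0$.

\begin{lemma}\label{lem:spiral}
Assume (B2), and let $\theta\in(1/2,1]$. There is $\bar n$ with the following property. For every $n_0\ge\bar n$, every $\vartheta_0\in(0,\pi/2)$ and all sufficiently small $\eps>0$, there is an infinite monotone $\theta$-run with $x_{n_0-1}=x_{n_0}=\Gamma(0)$ such that
\begin{enumerate}[(i)]
\item $\|v_n\|=O(\eps)$, and $x_n$ and $y_n$ lie within $O(\eps)$ of $\Gamma$, uniformly in $n$;
\item $\ip{v_n}{a\e-y_n}>0$ for all $n\ge n_0$ and $a\ge1$;
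\item $\|x_m-x_n\|\ge1/M$ whenever $n\ge n_0$ and $m\ge e^{1/\eps}n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ do not depend on $\eps$ or on the indices.

\smallskip\noindent\emph{Step 1. We choose $\bar n$.}
Put $a_n=n(1-\alpha_n)$, so that $a_n\ge\bar a>2$ for large $n$, and
\[
\beta_n=\frac1n-\frac{\alpha_n}{n-1}=\frac{a_n-1}{n(n-1)}.
\]
For large $n$, the inequality $\alpha_{n+1}\ge\alpha_n$ gives
\[
\frac{\beta_{n+1}}{\beta_n}\le\frac{n-1}{n+1}\Big(1+\frac{a_n}{(a_n-1)n}\Big)\le\frac{n-1}{n+1}\Big(1+\frac{\bar a}{(\bar a-1)n}\Big).
\]
Here $\bar a/(\bar a-1)<2$. With $c_1=(2\theta-1)/(3\theta)>0$, we can therefore fix $\kappa>0$ and $\bar n\ge2$ such that
\begin{equation}\label{beta}
\beta_n\ge n^{-2},\qquad\beta_{n+1}\le(1-2\kappa/n)\beta_n,\qquad1/n\le c_1\qquad(n\ge\bar n).
\end{equation}
Since $\Delta_{n_0-1}=0$, we may replace $\alpha_{n_0}$ by $0$. This only increases $\beta_{n_0}$, so \eqref{beta} still holds for $n\ge n_0$.

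\smallskip\noindent\emph{Step 2. We define the run.}
Let $h_n=\eps/n$, $t_{n_0}=0$, $t_{n+1}=t_n+h_n$ and $\Gamma_n=\Gamma(t_n)$. Put
\[
r_{n_0}=1,\qquad r_{n+1}=r_n/\ip{\Gamma_n}{\Gamma_{n+1}},\qquad x_n=r_n\Gamma_n,
\]
so that $\Delta_n\perp x_n$. Define
\[
\nu_n=\Delta_n/s_n,\qquad\theta\phi_n=s_n-\alpha_n\ip{\Delta_{n-1}}{\nu_n},\qquad v_n=\phi_n\nu_n.
\]
Then $\ip{x_{n+1}-w_n}{v_n}=\theta\|v_n\|^2$. We show below that $\phi_n>0$, so \eqref{kkt} holds with $a=1$ and this is a $\theta$-run.

A unit speed curve with bounded curvature has chords $\|\Gamma_{n+1}-\Gamma_n\|=h_n+O(h_n^3)$. Hence
\[
s_n=r_n(h_n+O(h_n^3)),\qquad r_{n+1}=r_n(1+O(h_n^2)),\qquad\nu_n=\Gamma'(t_n)+O(h_n).
\]
In particular, $1\le r_n\le r_m\le r_n+O(\eps h_n)$ for $m\ge n$. Also $\|\nu_{n+1}-\nu_n\|=O(h_n)$ and $\ip{\nu_n}{\nu_{n+1}}=1+O(h_n^2)$. By \eqref{beta},
\[
\theta\phi_n=r_n\big(\eps\beta_n+O(h_n^3)\big)=\eps r_n\beta_n\big(1+O(\eps^2/n)\big).
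\]
For small $\eps$, we conclude that $0<\theta\phi_n\le s_n$ and $\phi_{n+1}\le(1-\kappa/n)\phi_n$. Thus
\begin{equation}\label{decay}
\phi_m\le e^{-\kappa(t_m-t_n)/\eps}\phi_n\qquad(m\ge n).
\end{equation}

We have $v_n=O(h_n)$ and $y_n=x_n+O(h_n)$, which gives (i). As $t_n\le\eps\log n$, for $\eps\le1/M$ we have
\begin{equation}\label{hsmall}
h_n\le\eps e^{-Mt_n}.
\end{equation}
Now $\ip{\nu_n}\e\ge M^{-1}e^{-Mt_n}-O(h_n)$ by \eqref{c1}, while $\ip{\nu_n}{y_n}=O(h_n)$. This gives (ii) for small $\eps$. Part (iii) follows from \eqref{c1}, $t_m-t_n\ge\eps\log(m/n)$ and $\|x_m-x_n\|\ge\|\Gamma_m-\Gamma_n\|$.

\smallskip\noindent\emph{Step 3. We prove monotonicity.}
For $n<m$, put
\[
D=t_m-t_n,\qquad X=\ip{\nu_n}{y_m-y_n},\qquad Y=\ip{\nu_m}{y_m-y_n}.
\]
Then $[n,m]+[m,n]=\phi_nX-\phi_mY$. By \eqref{decay}, it suffices to show that $X\ge0$ and $Y\le e^{\kappa D/\eps}X$.

From $\alpha_j\Delta_{j-1}=(s_j-\theta\phi_j)\nu_j+O(h_j^2)$, we get $y_j=x_{j+1}+(1-\theta)\phi_j\nu_j+O(h_j^2)$. Hence $y_{j+1}-y_j=\lambda_j\nu_j+O(h_j^2)$, where $\lambda_j=O(h_j)$ and, for small $\eps$,
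\[
\lambda_j=s_{j+1}+(1-\theta)(\phi_{j+1}-\phi_j)\ge s_{j+1}-(1-3c_1)s_j\ge c_1h_j.
\]
Since $\|\nu_j-\nu_n\|=O(D)$ for $n\le j\le m$, summation gives $X\ge c_1D-O(D^2)$ and $Y=X+O(D^2)$. Fix $D_0\in(0,1]$, independent of $\eps$, such that $X\ge c_1D/2$ whenever $D\le D_0$. For such pairs, $Y\le(1+O(D))X\le e^{\kappa D/\eps}X$ when $\eps$ is small.

Suppose that $D>D_0$, and put $B=r_n\ip{\Gamma'(t_n)}{\Gamma_m}>0$. We have $y_m-y_n=r_n(\Gamma_m-\Gamma_n)+O(h_n)$ and $\Gamma'\perp\Gamma$. Thus \eqref{c2} gives $X=B+O(h_n)$ and $Y\le MB+O(h_n)$. By \eqref{c2} and \eqref{hsmall}, $h_n=O(\eps B)$. For small $\eps$, it follows that $X\ge B/2$ and $Y\le4MX\le e^{\kappa D_0/\eps}X$.
\end{proof}

\begin{theorem}\label{thm:low}
Assume (B2), and suppose that $\lim\alpha_n>\alpha^*$ or $\gamma_0L>1$. There are $c>0$ and positive integers $n_*$ and $\Lambda$, depending only on the parameters, with the following property. For every $N$, there is a problem on a separable Hilbert space for which IHPA satisfies
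\begin{equation}\label{osc}
\|x_m-x_n\|\ge cR\qquad\text{whenever } n\ge n_*\text{ and }\Lambda n\le m\le N.
\end{equation}
Consequently, IHPA is not uniformly metastable.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. In Steps 1 and 2, we suppose that $\lim\alpha_n>\alpha^*$ and put $\theta=1-\sigma$.

\smallskip\noindent\emph{Step 1. We join the overshoot to the spiral.}
Take $\bar n$ from Lemma~\ref{lem:spiral}. Place the run of Lemma~\ref{lem:over} on the line $\mathbb R\e$, so that $w_k=\e$. Fix $\vartheta_0$ with $\cos^2\vartheta_0>b$. For a small $\eta>0$, put
\[
v_k=\eta\Gamma(0),\qquad\varrho=\cos\vartheta_0+\theta\eta\le1.
\]
The point $\varrho\Gamma(0)$ is the projection of $0$ onto $C_k$. Its height exceeds $b$, so it lies in $Q_k$. Hence $x_{k+1}=\varrho\Gamma(0)$. Next put
\[
v_{k+1}=-\beta\psi_0,\qquad\beta=\tfrac12\alpha_{k+1}\varrho\sin\vartheta_0>0.
\]
Then $\ip{x_{k+1}-w_{k+1}}{v_{k+1}}=2\beta^2$. So $x_{k+1}\in C_{k+1}$ and $x_{k+2}=x_{k+1}$. From $n_0=k+2$ up to $N$, continue with the run of Lemma~\ref{lem:spiral}, multiplied by $\varrho$.

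\smallskip\noindent\emph{Step 2. We show that the whole run is monotone with target $2\e$.}
Pairs of indices below $k$ are covered by Lemma~\ref{lem:over}, and pairs within the spiral by Lemma~\ref{lem:spiral}.

For $n\ge k$, including $n=\infty$, the height of $y_n$ is at least $\cos^2\vartheta_0-O(\eps)$. Also $\ip{y_{k+1}}{\psi_0}=\varrho\sin\vartheta_0+\beta$, whereas $\ip{y_n}{\psi_0}\le\varrho\sin\vartheta_0+O(\eps)$ for $n\ne k+1$. Hence there is $c_2>0$, independent of $N$ and of small $\eps$ and $\eta$, such that
\[
[j,n]\ge c_2\quad(j<k\le n),\qquad[k+1,n]\ge c_2\quad(n\ne k+1).
\]
All $y_n$ are uniformly bounded, and $\|v_n\|=O(\eps+\eta)$ for $n=k$ and for $n\ge k+2$. For small $\eps$ and $\eta$, this settles all remaining pairs that contain an index below $k$ or the index $k+1$. We now fix such an $\eps$, independently of $N$.

For $k+2\le n<N$, Lemma~\ref{lem:spiral}(ii) gives $[n,\infty]>0$. It also shows that $[n,k]$ has a positive limit as $\eta\downarrow0$, while $[k,n]\to0$. Finally, $[k,\infty]=\eta(\cos\vartheta_0-\eta)$. These are finitely many conditions, so they all hold for a sufficiently small $\eta=\eta(N)$.

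Lemma~\ref{lem:real}, with $l=\min\{\ell,\mu\}$, now gives a problem with $R\le2$. By Lemma~\ref{lem:spiral}(iii), \eqref{osc} holds with $c=\cos\vartheta_0/(2M)$, $n_*=k+2$ and $\Lambda=\lceil e^{1/\eps}\rceil$.

\smallskip\noindent\emph{Step 3. We treat the remaining case $\alpha_n\equiv0$, $\ell>1$.}
Here the first forward step provides the overshoot. On $H=E$, let
\[
Fx=-\max\{1-\ell\ip x\e,0\}\,\e.
\]
This map is monotone and $\ell$-Lipschitz continuous, and it vanishes at heights at least $1/\ell$. Fix $\vartheta_0$ with $\cos^2\vartheta_0>1/\ell$. For a small $\eta>0$, put
\[
y_0=\e+\eta\Gamma(0),\qquad\gamma=\mu\|y_0\|<1,\qquad\varrho=\cos\vartheta_0+\eta\le1.
\]
Take the run of Lemma~\ref{lem:spiral} with $\theta=1-\mu^2/2$ and $n_0=\bar n$. Multiply it by $\varrho$, and renumber it to start at $1$. Fix $\eps$, independently of $\eta$ and $N$, so that all its points $x_n$ and $y_n$ have height above $1/\ell$. As in Step 2, the pairs
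\[
(y_0,-\eta\Gamma(0)),\qquad(y_n,-v_n/\gamma)\quad(1\le n<N),\qquad(2\e,0)
\]
form a monotone set when $\eta=\eta(N)$ is small. Let $G$ be a maximal monotone extension of this set. Then $2\e\in\Omega$.

Since $(I-F)0=\e$, the first forward-backward point is $y_0$, with $f_0=-\e$ and $g_0=-\eta\Gamma(0)$. Hence $\gamma_1=\gamma$, $C_0=\{u:\ip{u-y_0}{\Gamma(0)}\ge0\}$ and $x_1=\varrho\Gamma(0)$. The map $F$ vanishes along the run. By Lemma~\ref{lem:cut} and induction, IHPA keeps the stepsize $\gamma$ and follows the run up to $N$. Thus \eqref{osc} holds with $c=\cos\vartheta_0/(2M)$, $n_*=1$ and $\Lambda=\bar n\lceil e^{1/\eps}\rceil$.

\smallskip\noindent\emph{Step 4. We rule out uniform metastability.}
Take the tolerance $c/2$ and $g(n)=\Lambda\max\{n,n_*\}$. Given $\Phi$, use the problem with $N\ge\Lambda\max\{\Phi,n_*\}$. For every $n\le\Phi$, the interval $[n,n+g(n)]$ contains $i=\max\{n,n_*\}$ and $\Lambda i$, and $\|x_{\Lambda i}-x_i\|\ge cR$.
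\end{proof}

Theorems~\ref{thm:up} and~\ref{thm:low} combine into the following dichotomy.

\begin{corollary}
Assume (B2) and $\gamma_0L<\mu$. The following statements are equivalent for IHPA:
\begin{enumerate}[(i)]
\item it is uniformly metastable;
\item \eqref{var} holds for all problems with some fixed $C$ and $p<\infty$;
\item \eqref{var} holds for all problems with some fixed $C$ and $p=3$;
\item $8\alpha_n\le(\mu^2-\gamma_0^2L^2)(1+\alpha_n)^2$ for all $n$.
\end{enumerate}
\end{corollary}

\begin{remark}
The paper \cite{TZQ} also proposes the rule $\alpha_n=\min\{\alpha,\xi_n/\|x_n-x_{n-1}\|\}$, with a prescribed sequence $\xi_n>0$. For $\gamma_0L<\mu$, it has the same threshold. If $\alpha\le\alpha^*$, Theorem~\ref{thm:up} applies. If $\alpha>\alpha^*$, take the problem of Theorem~\ref{thm:low} for constant inertia $\alpha$, and replace $F$ and $G$ by $tF(\cdot/t)$ and $tG(\cdot/t)$. This multiplies $R$ and the iterates by $t$. For small $t=t(N)$, the rule returns $\alpha$ up to step $N$, so \eqref{osc} persists.
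\end{remark}

\section{An Extremal Example}\label{sec4}

In this section, we show that the exponent in Theorem~\ref{thm:up} is optimal for every choice of parameters satisfying (B1). The iterates below wind around an axis at a distance of order $\eps$, making about $\eps^{-4}$ steps of length about $\eps^2$.

\begin{example}\label{ex}
Let $\mu\in(0,1)$, $\gamma_0>0$ and $\{\alpha_n\}\subset[0,1/4]$ be arbitrary. For every sufficiently small $\eps>0$, there is a problem on $\mathbb R^3$, with $F=0$, on which IHPA makes at least $c\eps^{-3}$ successive jumps of size at least $c\eps R$. Here $c>0$ is an absolute constant. Hence \eqref{var} has no uniform constant when $p<3$.
\end{example}

\begin{proof}
Let $\theta=1-\mu^2/2$ and $\eta=\eps^2$. We build a $\theta$-run $x_n=(t_n,u_n)$ in $\mathbb R\times\mathbb C$, starting from $0$. The first coordinate is called the height, and the second is marked by $\perp$. All constants in $O(\cdot)$ are absolute.

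\smallskip\noindent\emph{Step 1. We define the run.}
Take $v_n=(2\eta,0)$ for $n<k$, where $k$ is the first index with $t_k\ge1$. These steps have length at most $\frac83\theta\eta$, so the height $\bar t$ of $w_k$ is $1+O(\eta)$. Next take $v_k=\frac32\eta\,(1,10^{-2}\eps)$. By \eqref{kkt} with $a=0$,
\[
x_{k+1}=t_{k+1}(1,10^{-2}\eps),\qquad t_{k+1}=\frac{\bar t}{1+10^{-4}\eta}+\frac32\theta\eta,\qquad
0\le t_{k+1}-t_k\le\frac{13}6\theta\eta.
\]
For $n>k$, take
\[
v_n=\Big(\eta,\ \frac{i\eps w_n^\perp}{1-i\eps}\Big),\qquad\text{so that}\quad v_n^\perp=i\eps y_n^\perp.
\]

\noindent\emph{Step 2. We compute one step.}
For $n>k$, write $h_n=|u_n|^2/\eta$ and $v_n^\perp=\eps\omega_nu_n$. Suppose that
\begin{equation}\label{region}
1\le t_n\le2,\qquad\tfrac12\cdot10^{-4}\le h_n\le9.
\end{equation}
Suppose also that $\frac12\le|\omega_n|\le2$, $0\le-\Real\omega_n=O(\eps)$ and $\ip{\Delta_{n-1}}{v_n}=O(\eta^2)$. Then $\varkappa=\ip{v_n}{x_n}/r_n^2$ satisfies $0\le\eta/t_n-\varkappa=O(\eta^2)$. Put
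\begin{equation}\label{bn}
b_n=\frac{\alpha_n\ip{\Delta_{n-1}}{v_n}+\theta\|v_n\|^2}{\|v_n-\varkappa x_n\|^2}
=\theta+\frac{\theta+\alpha_n\eta^{-2}\ip{\Delta_{n-1}}{v_n}}{h_n|\omega_n|^2}+O(\eps).
\end{equation}
If $b_n>0$, then \eqref{kkt}, with $a=1-b_n\varkappa>0$, gives $x_{n+1}=x_n+b_n(v_n-\varkappa x_n)$. That is,
\begin{equation}\label{step}
0\le t_{n+1}-t_n=O(\eta^2),\qquad u_{n+1}=u_n(1+\eps\zeta_n),\qquad
\zeta_n=b_n(\omega_n-\eps/t_n)+O(\eps^3).
\end{equation}
In particular, $\Real\zeta_n=O(\eps)$ and $h_{n+1}=h_n(1+O(\eta))$.

\smallskip\noindent\emph{Step 3. We find an invariant region.}
Put $S_n=\theta(1+1/h_n)$. We claim that, for $n\ge k+2$ and as long as $t_n\le2$, \eqref{region} holds together with
\begin{equation}\label{hyp}
0\le t_n-t_{n-1}\le\eps^3,\qquad|\Real\zeta_{n-1}|\le\eps^{1/2},\qquad\tfrac14\le\Imag\zeta_{n-1}\le\tfrac32S_n.
\end{equation}

At $n=k+1$, we have $h_n=10^{-4}+O(\eta)$, $\omega_n=(1+\alpha_n)i/(1-i\eps)$ and
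\[
-\tfrac54h_n\le\eta^{-2}\ip{\Delta_k}{v_n}\le\tfrac{13}6\theta.
\]
So Step 2 applies. Since $(1+\frac{13}6\alpha_n)/(1+\alpha_n)\le\frac54$, formulas \eqref{bn} and \eqref{step} give $\theta-O(\eps)\le\Imag\zeta_n\le\frac54S_n+O(\eps)$. This proves the claim for $k+2$.

Assume the claim for $n$, and put $\chi=\alpha_n\Imag\zeta_{n-1}\in[0,\frac38S_n]$. Then $w_n^\perp/u_n=1+i\eps\chi+O(\eps^{3/2})$, and so
\[
\omega_n=i-\eps(1+\chi)+O(\eps^{3/2}),\qquad\ip{\Delta_{n-1}}{v_n}=\eta^2\big(h_n\Imag\zeta_{n-1}+O(\eps)\big).
\]
Step 2 gives $b_n=S_n+\chi+O(\eps)$ and $\Imag\zeta_n=b_n+O(\eps)$. This proves \eqref{hyp} for $n+1$. Moreover,
\[
\frac{h_{n+1}}{h_n}=|1+\eps\zeta_n|^2=1+\eta b_n\Big(S_n-\chi-2-\frac2{t_n}+O(\eps^{1/2})\Big).
\]
The bracket is positive if $h_n\le1/16$, since then $S_n\ge17/2$. It is negative if $h_n\ge4$, since then $S_n\le5/4$. Hence the bounds on $h_n$ in \eqref{region} persist, and the claim follows.

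By \eqref{step}, the height stays below $2$ for at least a constant times $\eps^{-4}$ steps, and we stop the run after these steps. In each of them, the argument of $u_n$ increases by at least $\eps/5$ and at most $O(\eps)$. So there are at least a constant times $\eps^{-3}$ successive rotations through angles in $[\pi/2,\pi]$. By \eqref{region}, each gives a jump of size at least $10^{-2}\eps$.

\smallskip\noindent\emph{Step 4. We show that the run is monotone with target $(3,0)$.}
The height of $y_n$ is at most $\bar t+\eta$ for $n<k$, and equals $\bar t+1.5\eta$ for $n=k$. For $n>k$, it is at least $t_{k+1}+\eta\ge\bar t+1.7\eta$ and at most $2+O(\eta)$. The corresponding heights of $v_n$ are $2\eta$, $1.5\eta$ and $\eta$. Thus the first coordinate contributes a nonnegative amount to every sum $[m,n]+[n,m]$. It contributes at least $\eta^2/10$ when exactly one index is $k$.

For all $n\ne k$, including $n=\infty$, we have $v_n^\perp=i\eps y_n^\perp$ and $|y_n^\perp|\le4\eps$. So the second coordinate contributes zero unless one index is $k$. In that case, as $y_k^\perp=v_k^\perp=0.015\,\eta\eps$, its contribution has absolute value at most $0.06\eta^2+O(\eps\eta^2)$. Lemma~\ref{lem:real}, with $l=0$, gives the required problem with $R\le3$.
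\end{proof}

\section{Conclusion}\label{sec5}

The two algorithms of \cite{TZQ} have the same convergence theorem but different quantitative behavior. ISPA has bounded quadratic variation for all parameters. For IHPA with $\gamma_0L<\mu$, the best uniform variation exponent is $3$ when the inertia is at most $\alpha^*$. Under (B2), uniform metastability is lost as soon as the inertia exceeds $\alpha^*$ or $\gamma_0L$ exceeds $1$.

Under (B2), the only case not decided here is $\alpha_n\equiv0$ with $\mu\le\gamma_0L\le1$. Theorem~\ref{thm:low} uses general monotone operators in infinite dimensions. We do not know whether it remains true in a fixed finite dimension or for convex minimization problems.

\end{document}
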